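\documentclass[11pt]{article}

\title{\Large\bf Gr\"unbaum's inequality in geodesic spaces with non-negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gexp}{gexp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\maketitle
\begin{abstract}
Let $(M,d)$ be a compact geodesic space of dimension $2\le n<\infty$ with non-negative curvature in the sense of Alexandrov. Let $\mu$ be its normalized volume and $x^*$ a barycenter of $\mu$. We prove that, for every direction $e$ at $x^*$,
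\[\mu\{y:\ip{\log_{x^*}(y)}{e}\ge0\}\ge n^{-Cn},\]
where $C$ is universal. In particular, $\mu\{f\ge f(x^*)\}\ge n^{-Cn}$ for every geodesically convex $f$ that is locally Lipschitz at $x^*$. The bound for half-spaces is optimal up to the value of $C$, already among smooth convex bodies of positive curvature, whereas its Euclidean counterpart is $1/{\rm e}$. We also construct such bodies on which a convex function satisfies $\mu\{f\ge f(x^*)\}\le{\rm e}^{-cn}$, and others in which through every point passes a half-space of measure $O(\log n/n)$.
\end{abstract}

\section{Introduction}

Two classical results express that the centroid $x^*$ of a convex body $K\subset\R^n$ is a central point for the uniform probability measure $\mu$ on $K$. The first is Jensen's inequality, $f(x^*)\le\int f\dd\mu$ for convex $f$. The second, due to~\citet{Gru60}, is that
\begin{equation}
\label{eq:gru}
\mu\{y:\ip{y-x^*}{e}\ge0\}\ge\Big(\frac{n}{n+1}\Big)^n\ge\frac1{\rm e}
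\end{equation}
for all unit vectors $e$. It gives $\mu\{f\ge f(x^*)\}\ge1/{\rm e}$, so that Jensen's inequality never holds only because $f$ is very large on a very small set. Inequality \eqref{eq:gru} is also the reason why the center of gravity method of convex optimization converges at the optimal rate.

Both statements make sense in a geodesic space $(M,d)$ with a lower curvature bound. The centroid is replaced by a barycenter of $\mu$, that is, a minimizer of $x\mapsto\int d^2(x,y)\dd\mu(y)$, and convexity is understood along geodesics. The half-space through $x$ with direction $e$ is
\[H(x,e):=\{y\in M:\ip{\log_x(y)}{e}\ge0\}.\]
It is the region that a subgradient at $x$ allows one to discard when minimizing a convex function.

Jensen's inequality is well understood in this generality. It was proved by~\citet{EmeMok91} on manifolds and by~\citet{Stu03} under non-positive curvature. \citet{Par20} established it under a lower curvature bound, using the flatness of tangent cones at barycenters, and~\citet{HanLiuZhu24} derived it from evolution variational inequalities.

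Much less is known about \eqref{eq:gru}. The closest result is that of~\citet{BruOhtSer24}, who obtain the constant $(N/(N+1))^N$ in ${\rm RCD}(0,N)$ spaces for half-spaces defined by a straight line. Such a line forces the ambient space to split off a factor $\R$, and their theorem concerns the direction of that factor. On Hadamard manifolds, \citet{Rus18} uses Helly's theorem to find a point, in general not a barycenter, through which all half-spaces have measure at least $1/(n+1)$. For an arbitrary direction at a barycenter of a non-negatively curved space, we know of no earlier lower bound that depends only on the dimension.

We prove such a bound and determine the order of the best exponent. Throughout, $C$ and $c$ are positive universal constants whose values may change from line to line.

\begin{thm}
\label{thm:main}
Let $(M,d)$ be a compact geodesic space of dimension $2\le n<\infty$, with non-negative curvature in the sense of Alexandrov. Let $\mu$ be its normalized Hausdorff measure and let $x^*$ be a barycenter of $\mu$. Then, for every unit vector $e\in T_{x^*}M$,
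\begin{equation}
\label{eq:mr}
\sup_{y\in M}\ip{\log_{x^*}(y)}{e}\le n^{Cn}\int_M|\ip{\log_{x^*}(y)}{e}|\dd\mu(y),
\end{equation}
and
\begin{equation}
\label{eq:main}
\mu(H(x^*,e))\ge n^{-Cn}.
\end{equation}
If $f:M\to\R$ is geodesically convex and locally Lipschitz at $x^*$, then $\mu\{f\ge f(x^*)\}\ge n^{-Cn}$.
\end{thm}

The space may have a boundary, so the theorem covers compact convex subsets of non-negatively curved manifolds. It requires neither an upper curvature bound nor a lower volume bound, and the barycenter need not be unique.

The constant is very far from the Euclidean one, and our second result shows that this cannot be avoided. By a \emph{positively curved convex body} we mean a smooth Riemannian manifold, diffeomorphic to a closed ball, with positive sectional curvature and strictly convex boundary. Theorem \ref{thm:main} applies to these spaces.

\begin{thm}
\label{thm:sharp}
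For all large enough $n$, each of the following properties is satisfied by some $n$-dimensional positively curved convex body $M$, with normalized volume $\mu$.
\begin{enumerate}[label=\rm(\arabic*)]
\item For every barycenter $x^*$ there is a unit vector $e$ with $\mu(H(x^*,e))\le n^{-cn}$.
\item There is a smooth geodesically convex function $f$ such that $\mu\{f\ge f(x^*)\}\le{\rm e}^{-cn}$ for every barycenter $x^*$.
\item For every $x\in M$ there is a unit vector $e$ of the Riemannian tangent space at $x$ with $\mu(H(x,e))\le C\log n/n$.
\end{enumerate}
\end{thm}

Thus the best constant in Gr\"unbaum's inequality under non-negative curvature is $\exp(-\Theta(n\log n))$. By (2), the loss is not an artifact of the definition of half-spaces. By (3), no other choice of center gives a dimension-free bound for half-spaces. We do not determine the best constant for convex functions, which lies between $n^{-Cn}$ and ${\rm e}^{-cn}$.

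The difficulty in Theorem \ref{thm:main} is that $M$ may be thin at $n$ different scales and that, unlike a Euclidean convex body, it cannot be normalized by a linear map. We start, like~\citet{Par20}, from the flatness of the tangent cone at $x^*$, and we make it quantitative: in each direction, $M$ is almost flat up to a scale that can be read from the law of $\log_{x^*}$. A volume growth estimate then shows that these scales account for the size of $M$, up to a total factor $n^{Cn}$. This step is close in spirit to the comparison of volume and widths by~\citet{Per95}, and to the linear volume growth theorem of Calabi and~\citet{Yau76}. Finally, repeated reflections carry an infinitesimal displacement at $x^*$ through all scales. The examples come from a class of affine connections whose geodesics are explicit and which are limits of positively curved metrics.

Section \ref{sec:prelim} collects the tools. Theorems \ref{thm:main} and \ref{thm:sharp} are proved in Sections \ref{sec:lower} and \ref{sec:upper}, and two preliminary lemmas are proved in Appendix \ref{sec:appendix}.

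\section{Preliminaries}
\label{sec:prelim}

\subsection{Spaces with non-negative curvature}
Let $M$ be as in Theorem \ref{thm:main} and let $\vol$ be its $n$-dimensional Hausdorff measure. We write $T_pM$ for the tangent cone at $p$, and $\log_p(q)\in T_pM$ for the initial velocity of a shortest geodesic $[0,1]\to M$ from $p$ to $q$. A point $p$ is \emph{regular} if $T_pM$ is isometric to $\R^n$. We use the following known facts. For the first two see~\citet[Section 3 and Lemma 1.3.9]{Pet07}, and for the third see~\citet{BGP92} and~\citet{OtsShi94}.

\begin{lem}
\label{lem:facts}
Let $p\in M$.
\begin{enumerate}[label=\rm(\arabic*)]
\item There is a $1$-Lipschitz map $\gexp_p:T_pM\to M$ such that $\gexp_p(\log_p(q))=q$ for every $q$ and every choice of $\log_p(q)$. In particular, $d(q,q')\le|\log_p(q)-\log_p(q')|$.
\item For every $w\in T_pM$ there is $w^*\in T_pM$ such that $|w^*|\le|w|$ and $\ip wu+\ip{w^*}u\ge0$ for all $u\in T_pM$.
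\item Almost every point is regular and is joined to $p$ by a unique geodesic. The volume of $B(p,r)$ is at most that of a Euclidean ball of radius $r$. If $p$ is regular, the ratio of the two tends to $1$ as $r\to0$.
\end{enumerate}
\end{lem}

Geodesics need not extend, but the Euclidean reflection $p\mapsto2q-p$ has a substitute.

\begin{lem}
\label{lem:refl}
For all $p,q\in M$ there is $q'\in M$, called a reflection of $p$ through $q$, such that $d(q,q')\le d(p,q)$ and, for all $y\in M$,
\[d^2(q',y)+d^2(p,y)\le2d^2(q,y)+2d^2(p,q).\]
\end{lem}
\begin{proof}
Let $w=\log_q(p)$, $q'=\gexp_q(w^*)$ and $u=\log_q(y)$. Then $d(q,q')\le|w|$, and the left hand side is at most $|w^*-u|^2+|w-u|^2\le2|u|^2+2|w|^2$.
\end{proof}

If $\varphi$ is a $C^1$ function of finitely many squared distances $d^2(p_i,\cdot)$, we define $\nabla\varphi$ almost everywhere by the chain rule and $\nabla d^2(p_i,\cdot)(y)=-2\log_y(p_i)$. The next lemma is a form of the Laplacian comparison theorem. Its proof is in the appendix.

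\begin{lem}
\label{lem:ibp}
If $\varphi\ge0$ is such a function and $p\in M$, then
\[\int_M\ip{\nabla\varphi(y)}{\log_y(p)}\dd\vol(y)\le n\int_M\varphi\dd\vol.\]
\end{lem}

\subsection{Tangent cones at barycenters}
The following result is due to~\citet{Yok12}; see also~\citet{Oht12}, \citet{Gou20} and~\citet[Theorem 7]{GouParRigStr23}.

\begin{lem}
\label{lem:flat}
Let $x^*$ be a barycenter of a Borel probability measure $\mu$ on $M$. There is a subcone of $T_{x^*}M$, isometric to a Hilbert space, that contains $\log_{x^*}(y)$ for $\mu$-almost every $y$. Moreover, $\int\ip{\log_{x^*}(y)}{u}\dd\mu(y)=0$ for all $u\in T_{x^*}M$.
\end{lem}

When $\mu$ is the normalized volume, this subcone has dimension $n$, because $\log_{x^*}$ does not decrease distances. By the splitting theorem, $x^*$ is then regular.

\subsection{Triangular connections}
This subsection is used only in Section \ref{sec:upper}. A \emph{triangular connection} on $\R^n$ is a family $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ of fields of quadratic forms
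\[\Gamma_j=\sum_{a,b<j}\Gamma_{j,ab}(y_1,\dots,y_{j-1})\dd y_a\dd y_b\]
with smooth coefficients. Its geodesics are the solutions of $\gamma_j''=\Gamma_j(\gamma')$. Solving one coordinate at a time shows that any two points $x,y$ are joined by a unique geodesic $\gamma:[0,1]\to\R^n$, which depends smoothly on them. Its initial velocity $\Log_x(y)$ is given by
\begin{equation}
\label{eq:Log}
\Log_x(y)_j=y_j-x_j-\int_0^1(1-t)\,\Gamma_j(\gamma'(t))\dd t,
\end{equation}
where the integral depends only on the first $j-1$ coordinates of $x$ and $y$. The second derivative of a function $F$ along geodesics is
\[\Hess F:=D^2F+\sum_j(\partial_jF)\,\Gamma_j.\]

\begin{defi}
A model is a triangular connection together with a compact set $K=\{F_1\le0,\dots,F_r\le0\}$, where the functions $F_i$, called walls, satisfy the following conditions. They are smooth and convex in the ordinary sense, they are all negative at some common point, and $\Hess F_i\ge0$ in a neighborhood of $K\cap\{F_i=0\}$.
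\end{defi}

We write $\PP$ and $\E$ for probability and expectation when $y$ is uniform in $K$. By \eqref{eq:Log}, the equation $\E\Log_x(y)=0$ has exactly one solution $x^\circ$, the \emph{center} of the model. The next lemma, proved in the appendix, turns models into Riemannian examples.

\begin{lem}
\label{lem:real}
Given a model in dimension $n\ge2$, there are sets $M_l\subset K$ and metrics $g_l$ that make them positively curved convex bodies, with the following properties as $l\to\infty$.
\begin{enumerate}[label=\rm(\arabic*)]
\item The normalized volumes $\mu_l$ converge to $\PP$ in total variation, and any barycenters $x_l^*$ of $\mu_l$ converge to $x^\circ$.
\item If $x_l\in M_l$ converge to $x$ and $\ell$ is a linear form on $\R^n$, then
\[\limsup_l\mu_l\{y:\ell(\log_{x_l}(y))\ge0\}\le\PP\{\ell(\Log_x(y))\ge0\}.\]
\item If $f$ is smooth and $\Hess f\ge0$ on $K$, there are smooth geodesically convex functions $f_l$ on $M_l$ with $\sup_{M_l}|f_l-f|\to0$.
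\end{enumerate}
\end{lem}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:lower}

Write $x=x^*$ and identify $T_xM$ with $\R^n$. Fix a measurable choice of $v(y)=\log_x(y)$ and put $|y|:=d(x,y)=|v(y)|$. By Lemma \ref{lem:flat}, $\int v\dd\mu=0$. By Lemma \ref{lem:facts}(1), the image of $\vol$ under $v$ is at most Lebesgue measure. Hence
\[N(w):=\int_M|\ip wv|\dd\mu\]
is a norm on $\R^n$. By John's theorem there are orthonormal coordinates and numbers $a_1\ge\dots\ge a_n>0$ such that
\[\sum_ia_i^2w_i^2\le N(w)^2\le n\sum_ia_i^2w_i^2.\]
Set $a_0=\infty$ and $a_{n+1}=0$. Let $E_k$ be the span of the first $k$ coordinate vectors and $\pi_k$ the orthogonal projection onto $E_k$, with $\pi_0=0$. Then
\begin{equation}
\label{eq:proj}
|\pi_kw|\le N(w)/a_k\qquad(1\le k\le n).
\end{equation}
Since $\int|v_i|\dd\mu\le\sqrt n\,a_i$, at least half of the mass of $\mu$ lies in the set where $|v_i|\le2n^{3/2}a_i$ for all $i$. Therefore
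\begin{equation}
\label{eq:vol}
\vol(M)\le2(4n^{3/2})^na_1\cdots a_n.
\end{equation}

\subsection{Quantitative flatness at the barycenter}
For $q\in M$, let
\[\psi_q(y):=\tfrac12\big(|y|^2-d^2(q,y)\big).\]
We write $\|\cdot\|_1$ for the norm of $L^1(\mu)$. If $q'$ is a reflection of $p$ through $q$, then Lemma \ref{lem:refl} reads
\begin{equation}
\label{eq:refl}
\psi_{q'}\ge2\psi_q-\psi_p-d^2(p,q).
\end{equation}

\begin{lem}
\label{lem:lin}
If $q=\gexp_x(w)$, and in particular if $w=v(q)$, then
\[\psi_q\ge\ip wv-\frac{|w|^2}2,\qquad-\frac{|w|^2}2\le\int\psi_q\dd\mu\le0,\qquad\|\psi_q-\ip wv\|_1\le|w|^2.\]
\end{lem}
\begin{proof}
The first inequality is $d(q,y)\le|w-v(y)|$, and it gives the lower bound on the integral. The upper bound holds because $x$ is a barycenter. The function $\psi_q-\ip wv+|w|^2/2$ is thus non-negative with integral at most $|w|^2/2$, which gives the last inequality.
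\end{proof}

We deduce that the lines of $E_k$ stay almost minimizing up to the scale $a_k$.

\begin{lem}
\label{lem:line}
Let $e\in E_k$ be a unit vector, $t>0$ and $p_\pm=\gexp_x(\pm te)$. Then
\[t\ge|p_\pm|\ge t-2t^2/a_k\qquad\mbox{and}\qquad d(p_+,p_-)\ge2t-23t^2/a_k.\]
\end{lem}
\begin{proof}
Clearly $|p_\pm|\le t$. Lemma \ref{lem:lin}, used with $w=\pm te$ and with $w=v(p_\pm)$, gives $N(v(p_\pm)\mp te)\le2t^2$. The first claim follows from \eqref{eq:proj}.

Let $q$ be a reflection of $p_-$ through $p_+$, so that $|q|\le t+d(p_+,p_-)\le3t$. By \eqref{eq:refl} and Lemma \ref{lem:lin}, the function $\psi_q-3t\ip ev$ is bounded below by a function of $L^1$ norm at most $2t^2+t^2+4t^2$. Its integral is non-positive, so its own $L^1$ norm is at most $14t^2$. Using Lemma \ref{lem:lin} once more, we get $N(v(q)-3te)\le23t^2$. Hence $t+d(p_+,p_-)\ge|q|\ge3t-23t^2/a_k$.
\end{proof}

\subsection{Volume growth}
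For $R>0$, let
\[Z(R):=\int_M{\rm e}^{-|y|^2/2R^2}\dd\vol(y),\]
and let $\PP_R$ and $\E_R$ refer to the probability measure with density ${\rm e}^{-|y|^2/2R^2}/Z(R)$ with respect to $\vol$. Put $\omega(y):=1+|y|/R$ and, at regular points, $\zeta(y):=-\log_y(x)$. For $\varphi\ge0$ as in Lemma \ref{lem:ibp}, that lemma gives
\begin{equation}
\label{eq:ibp}
\E_R\ip{\nabla\varphi}{\log_y(p)}\le\E_R\Big[\varphi\Big(n+\frac{\ip\zeta{\log_y(p)}}{R^2}\Big)\Big].
\end{equation}
The choices $p=x$ and $\varphi=1$, $\varphi=|y|^2$ yield $\E_R|y|^4\le n(n+2)R^4$. Thus $\E_R\,\omega^j\le Cn^{j/2}$ for $0\le j\le4$.

We need some pointwise estimates. Suppose that $1\le k\le n$, $\delta\in(0,1]$ and $R\le\delta^3a_k$. Let $t=R/\delta$, so that $t/a_k\le\delta^2$ and $t^2/a_k\le\delta R$. For a unit vector $e\in E_k$, define
\[p_e:=\gexp_x(te),\qquad h_e(y):=\frac{|y|^2+t^2-d^2(y,p_e)}{2t},\qquad X_e(y):=\frac{\log_y(p_e)}t.\]
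We claim that
\begin{equation}
\label{eq:h}
\ip ev\le h_e\le\ip ev+C\delta R\omega^2
\end{equation}
at every point, and that
\begin{equation}
\label{eq:X}
\big||X_e|-1\big|\le C\delta\omega,\qquad|\ip{X_e}\zeta-\ip ev|\le C\delta R\omega^2
\end{equation}
at every regular point.

The lower bound in \eqref{eq:h} is $d(y,p_e)\le|v-te|$. The upper bound follows from the lower bound for $-e$, because the triangle inequality and Lemma \ref{lem:line} give
\[h_e+h_{-e}\le\frac{4|y|^2+4t^2-d^2(p_e,p_{-e})}{4t}\le\frac{|y|^2}t+\frac{Ct^2}{a_k}.\]
The first bound in \eqref{eq:X} follows from $|d(y,p_e)-t|\le|y|+2t^2/a_k$. For the second, we apply Lemma \ref{lem:facts}(1) at $y$ and find
\begin{align*}
\ip{X_e}\zeta&\ge\frac{|p_e|^2-d^2(y,p_e)-|y|^2}{2t}\ge\ip ev-\frac{|y|^2}t-\frac{2t^2}{a_k},\\
t^2|X_e+X_{-e}|^2&\le2d^2(y,p_e)+2d^2(y,p_{-e})-d^2(p_e,p_{-e})\le4|y|^2+\frac{Ct^3}{a_k}.
\end{align*}
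The first line is the required lower bound. The second gives $|X_e+X_{-e}|\le C\delta\omega$, so that the upper bound follows from the lower bound for $-e$. This proves the claim.

\begin{lem}
\label{lem:hor}
For $R\le a_k$, we have $\E_R\,v_k^2\ge R^2\big(1-Cn^2(R/a_k)^{1/3}\big)$.
\end{lem}
\begin{proof}
Take $\delta=(R/a_k)^{1/3}$ and apply \eqref{eq:ibp} with $p=p_e$ and $\varphi=(h_e)_+$, approximating the positive part by smooth functions. Since $\nabla h_e=X_e+\zeta/t$, division by $t$ gives
\[\E_R\Big[\mathbf 1_{\{h_e>0\}}\Big(|X_e|^2+\frac{\ip\zeta{X_e}}t\Big)\Big]\le\E_R\Big[(h_e)_+\Big(\frac nt+\frac{\ip\zeta{X_e}}{R^2}\Big)\Big].\]
By \eqref{eq:h}, \eqref{eq:X} and the moment bounds for $\omega$, this implies
\[\PP_R\{\ip ev>0\}\le R^{-2}\,\E_R\ip ev_+^2+Cn^2\delta.\]
Add these inequalities for the $k$-th coordinate vector and its opposite. The set $\{v_k=0\}$ is negligible, so the left hand sides add up to $1$.
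\end{proof}

From now on $\delta=c_0n^{-3}$, where $c_0\in(0,1)$ is a universal constant fixed in the next proof. For $0\le k\le n$, call a point $q$ \emph{$k$-vertical} if $|\pi_kv(q)|\le\delta|q|$, and set
\[\rho_k:=\sup\{|q|:q\mbox{ is $k$-vertical}\}.\]
A single distant vertical point produces additional volume growth.

\begin{lem}
\label{lem:ver}
If $0\le k<n$ and $R<\delta^3\min(a_k,\rho_k)$, then $\E_R|v-\pi_kv|^2\ge R^2/25$.
\end{lem}
\begin{proof}
Write $v^\perp=v-\pi_kv$ and $\tau=R/\sqrt\delta<\rho_k$. Geodesics do not branch, so on the geodesic from $x$ to a sufficiently distant $k$-vertical point there is a $k$-vertical point $q$ with $|q|=\tau$. Let
\[b(y):=\frac{\tau^2-d^2(q,y)}{2\tau},\qquad Y:=\nabla b=\frac{\log_y(q)}\tau,\]
and note that $\big||Y|-1\big|\le\sqrt\delta\,\omega$. We first show that, at regular points,
\begin{equation}
\label{eq:Y}
\max\big(\ip Y\zeta,|b|\big)\le|v^\perp|+C\sqrt\delta R\omega^3.
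\end{equation}
The bound on $\ip Y\zeta$ is immediate if $\pi_kv(y)=0$. Otherwise let $e=\pi_kv(y)/|\pi_kv(y)|$. Expanding the square and using \eqref{eq:X}, we get
\[\big|\zeta-|\pi_kv|X_e\big|^2\le|v^\perp|^2+C\delta R^2\omega^4.\]
Moreover, by Lemma \ref{lem:facts}(1),
\begin{align*}
t\tau\ip{X_e}Y&\le\tfrac12\big(d^2(y,p_e)+d^2(y,q)-d^2(q,p_e)\big)\\
&\le t\big(h_e(q)-h_e(y)\big)+|y|^2+\tau|y|.
\end{align*}
Since $q$ is $k$-vertical, \eqref{eq:h} gives $h_e(q)\le CR$, and $h_e(y)\ge-|y|$. Hence $\ip{X_e}Y\le C\sqrt\delta\,\omega^2$, and the bound on $\ip Y\zeta$ follows. The bound on $b$ follows in turn from Lemma \ref{lem:facts}(1), applied at $x$ and at $y$:
\[\frac{\ip{v(q)}v}\tau-\frac{|y|^2}{2\tau}\le b\le\ip Y\zeta+\frac{|y|^2}{2\tau}.\]

Now let $\chi:\R\to[0,3]$ be smooth and non-decreasing, with $\chi'=1$ on $[-1,1]$. Apply \eqref{eq:ibp} with $p=q$ and $\varphi=R\chi(b/R)$. Together with \eqref{eq:Y}, this gives
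\[\PP_R\{|b|\le R\}\le3R^{-1}\E_R|v^\perp|+C\sqrt\delta\,n^{3/2}.\]
By \eqref{eq:Y} and Markov's inequality, $\PP_R\{|b|>R\}\le R^{-1}\E_R|v^\perp|+C\sqrt\delta\,n^{3/2}$. Adding the two bounds and choosing $c_0$ small, we obtain $\E_R|v^\perp|\ge R/5$.
\end{proof}

\begin{lem}
\label{lem:budget}
Let $L_k:=\log_+\big(\min(a_k,\rho_k)/a_{k+1}\big)$. Then $\sum_{k=0}^{n-1}L_k\le Cn\log n$.
\end{lem}
\begin{proof}
Let $k(R)$ be the number of $i\in\{1,\dots,n\}$ with $a_i>R$. We have $RZ'(R)/Z(R)=\E_R|v|^2/R^2$ and $Z(\infty)=\vol(M)$. As $x$ is regular, $Z(R)\sim(2\pi)^{n/2}R^n$ when $R\to0$. With \eqref{eq:vol}, this gives
\[\int_0^\infty\Big(\frac{\E_R|v|^2}{R^2}-k(R)\Big)\frac{{\rm d}R}R=\log\frac{\vol(M)}{(2\pi)^{n/2}a_1\cdots a_n}\le Cn\log n.\]
For $a_{k+1}<R<a_k$, Lemmas \ref{lem:hor} and \ref{lem:ver} bound the term in parentheses from below by
\[\frac1{25}\mathbf 1_{\{R<\delta^3\min(a_k,\rho_k)\}}-\sum_{i=1}^n\mathbf 1_{\{R<a_i\}}\min\big(1,Cn^2(R/a_i)^{1/3}\big).\]
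For $k=n$ the first term vanishes, since $\rho_n=0$. Each of the $n$ subtracted terms has integral at most $C\log n$ over $(0,\infty)$ with respect to ${\rm d}R/R$. For $k<n$, the first term has integral at least $(L_k-3\log(1/\delta))/25$ over $(a_{k+1},a_k)$. The lemma follows.
\end{proof}

\subsection{Conclusion}
Fix a unit vector $e$ and a point $y\in M$. For small $\e>0$, let $q_0=\gexp_x(\e e)$, and let $q_{j+1}$ be a reflection of $x$ through $q_j$. Then $|q_{j+1}|\le2|q_j|$ and, since $\psi_x=0$,
\begin{equation}
\label{eq:double}
\psi_{q_{j+1}}-2\psi_{q_j}+|q_j|^2\ge0.
\end{equation}
By Lemma \ref{lem:lin}, the left hand side has integral at most $2|q_j|^2$. Hence $\|\psi_{q_{j+1}}\|_1\le2\|\psi_{q_j}\|_1+3|q_j|^2$. Define $r_j>0$ by
\[r_0^2:=2\e N(e),\qquad r_{j+1}^2:=2r_j^2+3|q_j|^2.\]
If $\e\le N(e)$, induction gives $\|\psi_{q_j}\|_1\le r_j^2$ and $|q_j|\le r_j$. By Lemma \ref{lem:lin},
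\begin{equation}
\label{eq:Nq}
N(v(q_j))\le2r_j^2.
\end{equation}
By \eqref{eq:double}, the quantity $\psi_{q_j}(y)+r_j^2$ is at each step at least twice its previous value, and for $j=0$ it is at least $\e\ip e{v(y)}$. As $\psi_{q_j}(y)$ is bounded,
\begin{equation}
\label{eq:prod}
\ip e{v(y)}\le\frac1\e\lim_{j\to\infty}2^{-j}r_j^2\le2N(e)\exp\Big(\frac32\sum_{j\ge0}\frac{|q_j|^2}{r_j^2}\Big).
\end{equation}

To bound the sum, fix $0\le k\le n$ and consider the indices $j$ with $a_{k+1}<r_j\le a_k$. Recall that $r_{j+1}^2\ge2r_j^2$. If $q_j$ is $k$-vertical, then $|q_j|/r_j\le\min(1,\rho_k/r_j)$. These indices contribute at most $C(1+L_k)$ if $k<n$, and nothing if $k=n$. If $q_j$ is not $k$-vertical, then $k\ge1$, and \eqref{eq:proj} and \eqref{eq:Nq} give $|q_j|/r_j\le\min(1,2r_j/(\delta a_k))$. These indices contribute at most $C\log n$. By Lemma \ref{lem:budget}, the sum in \eqref{eq:prod} is at most $Cn\log n$. This proves \eqref{eq:mr}.

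Since $\ip ev$ has mean zero,
\[\frac{N(e)}2=\int\ip ev_+\dd\mu\le\mu(H(x,e))\,n^{Cn}N(e),\]
which proves \eqref{eq:main}. Finally, let $f$ be geodesically convex and locally Lipschitz at $x$. As in~\citet[Section 3]{Par20}, the gradient $g$ of $-f$ at $x$ satisfies $f(y)\ge f(x)-\ip g{v(y)}$ for all $y$. So $\{f\ge f(x)\}$ is all of $M$ if $g=0$, and contains $H(x,-g/|g|)$ otherwise.\qed

\section{Proof of Theorem \ref{thm:sharp}}
\label{sec:upper}

By Lemma \ref{lem:real}, it is enough to construct models with the corresponding properties, with $x^\circ$ in place of $x^*$ and $\Log$ in place of $\log$. For (3), this reduction also uses the compactness of $K$. The dimension of a model can be increased by adding coordinates that range over $[-1,1]$ and have $\Gamma_j=0$.

The first two constructions use the same mechanism. When the coordinate $j-1$ of a geodesic crosses a certain interval, the coordinate $j$ is slowed down in proportion to the crossing speed. To reach its endpoint, the geodesic must start faster in the coordinate $j$, and this effect is multiplied along a chain of coordinates. A very small set of endpoints can then move the center.

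\subsection{Proof of (1)}
Let $m$ be large. We use the coordinates $(b,s,z,u)\in\R^m\times\R^m\times\R^m\times\R$, in this order, and write $s_0:=b_1$. The forms attached to $b$ and $z$ are zero, and $\Gamma_j$ denotes the form attached to $s_j$. The body will be a product $K=K_1\times K_2$, in the variables $(b,s)$ and $(z,u)$. Set
\[A=m^{1/4},\quad\sigma=m^{-1/3},\quad\sigma_j=\sigma(8/A)^{m-j},\quad V=(4A)^{m+1},\quad\delta_j=m^{-2}\Big(\frac{c_1}{4V}\Big)^j,\]
where $c_1\in(0,1)$ is a small universal constant.

\medskip
\noindent\emph{Step 1: the body $K_1$.} For $1\le j\le m$, let $\beta_j$ be a smooth convex function with $\beta_j'=-1$ on $(-\infty,\delta_j]$ and $\beta_j=0$ on $[2\delta_j,\infty)$. The walls of $K_1$ are
\[F_0=|(b,s)-o|^2-1,\qquad F_j=\Big(1+\sum_{i\ge j}s_i^2\Big)^{1/2}+A\beta_j(s_{j-1})-\Big(1.35-\frac j{20m}\Big),\]
where $|o|\le2\sigma$. Outside a fraction ${\rm e}^{-c\sqrt m}$ of the ball $\{F_0\le0\}$, we have $|s|^2\le0.58$ and $A\max_j|s_{j-1}|\le0.03$, so that all $F_j$ are non-positive. The centroid $\bar y(o)$ of $K_1$ is therefore within $m^{-2}$ of $o$. Let $w=(0,\sigma_1,\dots,\sigma_m)\in\R^m\times\R^m$. The continuous map $o\mapsto o-\bar y(o)-w$ sends the closed ball of radius $m^{-2}$ around $-w$ to itself. We take for $o$ a fixed point, so that
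\begin{equation}
\label{eq:centroid}
\E\,b=0,\qquad\E\,s_j=-\sigma_j\quad(1\le j\le m).
\end{equation}

The body $K_1$ contains $\{|b|\le1/2,\ b_1\ge0\}\times[0,1/(2\sqrt m)]^m$ and is contained in $\{|b|\le2\}\times\{|s|\le2\}$. For $\kappa\in[1/2,1)$, let $\mathcal Y$ be the event $\{b_1>\kappa|b|\}$. These inclusions show that $\PP(|b|\le r\mid\mathcal Y)\le(Cr)^m$, and that $\PP(\mathcal Y)\ge C^{-m}$ if $\kappa=1/2$, with $C$ independent of $c_1$. We may thus fix $c_1$, and then $\kappa$, such that
\begin{equation}
\label{eq:rare}
\PP(\mathcal Y)=\sigma_1/6\qquad\mbox{and}\qquad\PP(b_1\ge c_1\mid\mathcal Y)\ge1/2.
\end{equation}

\medskip
\noindent\emph{Step 2: the connection on $K_1$.} We take
\[\Gamma_j=-A\,\chi_j(b,s_1,\dots,s_{j-1})\,\beta_j''(s_{j-1})\dd s_{j-1}^2,\]
where $\chi_j$ is smooth, takes values in $[0,1]$ and has compact support in the open set
\[O_j:=\{b_1>\kappa|b|,\ |(b,s_1,\dots,s_{j-1})|<m^{-2}\}.\]
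Any such choice gives a model. Indeed, at a point of $K_1$ in the support of $\Gamma_j$, the inequality $F_j\le0$ implies $F_i<0$ for all $i<j$. For $i=0$ this is because $\sum_{l\ge j}s_l^2\le0.83$. For $i\ge1$ it is because $F_i\le F_j+m^{-4}+3Am^{-2}-1/(20m)$. Hence, near $K_1\cap\{F_i=0\}$, the forms $\Gamma_j$ with $j>i$ vanish. This settles the case $i=0$. For $i\ge1$, with $\Gamma_0=0$, we are left with
\[\Hess F_i\ge A\beta_i''(s_{i-1})\dd s_{i-1}^2+(\partial_{s_i}F_i)\Gamma_i+A\beta_i'(s_{i-1})\Gamma_{i-1}\ge0,\]
since $|\partial_{s_i}F_i|\le1$, $\beta_i'\le0$ and $\Gamma_{i-1}\le0$.

Consider the geodesic from $0$ to $(b,s)\in K_1$. Let $\gamma_j$ be its coordinate $s_j$ and $v_j=\gamma_j'(0)$. By \eqref{eq:Log},
\[v_j=s_j+k_j,\qquad k_j:=A\int_0^1(1-t)\,\chi_j\,\beta_j''(\gamma_{j-1})\,(\gamma_{j-1}')^2\dd t.\]
Outside $\mathcal Y$, the geodesic is a straight segment and all $k_j$ vanish. Each $\gamma_j$ is concave, so $\int\beta_j''(\gamma_{j-1})|\gamma_{j-1}'|\dd t\le2$ and $\sup|\gamma_j'|\le2+2A\sup|\gamma_{j-1}'|$. The Euclidean speed of the geodesic is thus at most $V$, whatever the $\chi_j$ are.

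We choose the $\chi_j$ inductively so that $\E k_j=\sigma_j$. Let $\bar k_j$ be defined as $k_j$, with $\mathbf 1_{O_j}$ in place of $\chi_j$. By monotone convergence and linearity in $\chi_j$, it is enough to check that $\E\bar k_j>\sigma_j$. Suppose that $\mathcal Y$ holds and $v_{j-1}\ge c_1$. The function $\gamma_{j-1}$ is linear up to time $\delta_{j-1}/V$. It therefore crosses $[\delta_j,2\delta_j]$ at constant speed by the time $2\delta_j/c_1=\delta_{j-1}/(2V)$, while the geodesic is still over $O_j$. Hence $\bar k_j\ge Av_{j-1}/2$. For $j=1$ we have $v_0=b_1$, and \eqref{eq:rare} gives $\E\bar k_1\ge Ac_1\sigma_1/24>\sigma_1$. For $j\ge2$,
\[\E\bar k_j\ge\frac A2\,\E\big[(v_{j-1}-1)\mathbf 1_{\mathcal Y}\big]\ge\frac A2\big(\sigma_{j-1}-3\PP(\mathcal Y)\big)\ge\frac A4\sigma_{j-1}>\sigma_j.\]
This completes the induction. By \eqref{eq:centroid}, the center of this model is $0$.

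\medskip
\noindent\emph{Step 3: the body $K_2$.} At this stage $v_m$ is close to $-\sigma$ with probability at least $1-{\rm e}^{-cm^{1/3}}$. The last coordinate serves to remove almost all of the exceptional set from the half-space.

Let $\nu$ be a smooth convex function with $\nu=0$ on $(-\infty,m^{-2}]$ and $\nu'=1$ on $[2m^{-2},\infty)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ below $-\sigma/2$ and to $1$ above $-\sigma/3$. Define
\[K_2:=\{0\le u\le1-\nu(|z|)\},\qquad\Gamma_u:=-\chi(s_m/|z|)\,\nu''(|z|)\,({\rm d}|z|)^2.\]
Both walls $-u$ and $u+\nu(|z|)-1$ have non-negative Hessian, so $K=K_1\times K_2$ is a model. Its center is $x^\circ=(0,0,0,u^\circ)$. The last coordinate of $\Log_{x^\circ}(b,s,z,u)$ is $v_u=u-u^\circ+k_u$, where $0\le k_u\le|z|\le1.1$. Outside $\mathcal Y$ the ratio $s_m/|z|$ is constant along the geodesic, and $k_u=0$ if moreover $s_m\le-0.6\sigma$. Hence
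\[u^\circ=\E u+\E k_u\le C/m.\]

Consider the linear form $\ell=v_m-m^{1/3}v_u$, at a point outside $\mathcal Y$ with $|z|\ge C_1m^{-1/3}$. If $s_m<-\sigma|z|/3$, then $\ell\le-\sigma|z|/3+Cm^{-2/3}$. Otherwise $k_u\ge|z|/2$, and $\ell\le2-m^{1/3}|z|/2+Cm^{-2/3}$. In both cases $\ell<0$, provided the universal constant $C_1$ is large. Therefore
\[\PP\{\ell\ge0\}\le\PP(\mathcal Y)+\PP\{|z|\le C_1m^{-1/3}\}\le(8m^{-1/4})^{m-1}+Cm(C_1m^{-1/3})^m.\]
With $m=\lfloor(n-1)/3\rfloor$, this is less than $n^{-cn}$.\qed

\subsection{Proof of (2)}
Let $A\ge2{\rm e}^{256}$ be a fixed integer, $B=8A$, $L\ge2$ and $m=16BL$. The coordinates are $(z,s)\in\R^m\times\R^L$. Let $W(z)=B(1-|z|^2)$. Let $w$ be a smooth concave function such that $w(r)=Ar$ for $r\le2$ and $w$ is constant for $r\ge3$, so that $w\le3A$. Let $\chi:\R^m\to[0,1]$ be smooth, equal to $1$ for $|z|\le1/2$ and supported in $\{|z|^2\le1/2\}$. Define
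\begin{align*}
K&:=\{0\le s_j\le W(z)\ \mbox{ for }j\ge1,\quad s_j\le w(s_{j-1})\ \mbox{ for }j\ge2\},\\
\Gamma_j&:=\chi(z)\,w''(s_{j-1})\dd s_{j-1}^2\qquad(j\ge2),
\end{align*}
where $\Gamma_j$ is attached to $s_j$ and all other forms are zero. The walls $-s_j$ and $s_j-w(s_{j-1})$ have non-negative Hessian everywhere. For $j\ge2$, the wall $s_j-W$ is negative on the part of $K$ in the support of $\Gamma_j$, since $W\ge4A$ there. So this is a model. Its center is $x^\circ=(0,x_1,\dots,x_L)$, and \eqref{eq:Log} shows that $x_j\ge0$.

Normalize Lebesgue measure in $z$ so that the unit ball has measure $1$. For $0\le a\le B$, the set $\{W\ge a\}$ then has measure $(1-a/B)^{8BL}\le{\rm e}^{-8aL}$. Hence
\[|K\cap\{W>1\}|\le\sum_{i\ge1}(i+1)^L{\rm e}^{-8iL}\le2(2{\rm e}^{-8})^L,\qquad|K|\le2.\]
The body $K$ contains $\{W\ge1/2\}\times[1/4,1/2]^L$, which has measure at least $({\rm e}^{-5}/4)^L$. It also contains $\mathcal Y:=\{W\ge8\}\times[7,8]^L$. We deduce that
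\[\PP\{W>1\}\le2^{1-L}\qquad\mbox{and}\qquad\PP(\mathcal Y)\ge{\rm e}^{-128L}/2.\]

We claim that $x_j>1$ for some $j$. Suppose not, and consider a geodesic from $x^\circ$ to a point of $\mathcal Y$. We show by induction that its coordinate $\gamma_j$ is affine until it reaches the value $3$, with slope $v_j\ge6(A/2)^{j-1}$. This is clear for $j=1$. If it holds for $j-1$, then $\gamma_{j-1}$ crosses $[2,3]$ by time $1/2$, while $\chi=1$, and \eqref{eq:Log} gives $v_j\ge Av_{j-1}/2$. Moreover, $\gamma_j$ is affine until $\gamma_{j-1}$ reaches $2$. This takes time at least $1/v_{j-1}$, by which $\gamma_j$ has reached $A/2\ge3$. The induction is complete. For an arbitrary endpoint in $K$ we have $v_L\ge-1$, so
\[0=\E v_L\ge3{\rm e}^{-128L}(A/2)^{L-1}-1>0.\]
This contradiction proves the claim.

Let $\varphi$ be smooth, with $\varphi=0$ on $(-\infty,1]$ and $\varphi''>0$ on $(1,\infty)$. Put $f_1=\varphi(s_1)$ and $f_j=\varphi(s_j)+\Lambda_jf_{j-1}$. Since $\Gamma_j$ vanishes unless $s_{j-1}\in[2,3]$, we can choose $\Lambda_j>0$ inductively so that, on $K$,
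\[\Hess f_j=\varphi''(s_j)\dd s_j^2+\varphi'(s_j)\Gamma_j+\Lambda_j\Hess f_{j-1}\ge\varphi''(s_j)\dd s_j^2.\]
The function $f=f_L$ satisfies $\Hess f\ge0$ on $K$ and $f(x^\circ)>0$, and it vanishes on $K\cap\{W\le1\}$. Thus $\PP\{f>0\}\le2^{1-L}$. We conclude by taking $L=\lfloor n/(16B+1)\rfloor$.\qed

\subsection{Proof of (3)}
Let $k=\lfloor n/(100\log n)\rfloor$ and $m=n-k$. The variables are $z\in\R^m$ and $s$ in the hyperplane $\{\sum_is_i=0\}$ of $\R^{k+1}$. Let $\Delta$ be the simplex of this hyperplane defined by $s_i\ge-1$ for all $i$. Choose a smooth $1$-periodic curve $P$ that runs through the vertices of $\Delta$ along edges, so that $P_i=-1$ outside an interval $I_i\subset\R/\mathbb Z$ of length $2/(k+1)$. Let $W$ be a smooth concave function equal to $\min(1,2-2r)$ for $|r-1/2|\ge\e$. Define
\[K:=\{s_i\ge-W(|z|)\mbox{ for all }i\},\qquad\Gamma_s:=W''(|z|)\,P(\lambda z_1)\,({\rm d}|z|)^2,\]
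where the vector-valued form $\Gamma_s$ is attached to $s$ and the forms attached to $z$ are zero. This is a model, because the Hessian of $-s_i-W(|z|)$ is at least $-W''(1+P_i)({\rm d}|z|)^2\ge0$.

Fix $x=(z',s')\in K$ and let $y=(z,s)$ be uniform in $K$. If $|z'|>1/8$, Chebyshev's inequality gives $\PP\{\ip{z'}{z-z'}\ge0\}\le64/m$, and we are done.

Suppose that $|z'|\le1/8$, and choose $i$ with $s_i'\ge0$. The density of $1-|z|$ is at most twice the ${\rm Beta}(k+1,m)$ density, so that $1-|z|\le4k/m$ outside an event of probability $C/k$. Also, $s/W(|z|)$ is uniform in $\Delta$, so that $s_i\le2W(|z|)\log k$ outside an event of probability $1/k$. Hence $|z|\ge3/4$ and $s_i<1/6$ outside an event of probability $C/k$.

Let $\theta$ be the point where the ray from $z'$ through $z$ meets the sphere of radius $1/2$. Polar coordinates around $z'$ show that the densities of $\theta$ on this sphere are bounded and equicontinuous, uniformly in $|z'|\le1/8$ and in small $\e$. We may therefore fix $\lambda$ so large that $\lambda\theta_1$ lies within $1/k$ of $I_i$ with probability at most $5/k$, for all such $z'$ and $\e$ and all $i$. We then fix $\e$ much smaller than $1/(\lambda k)$.

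Outside these exceptional events, the segment from $z'$ to $z$ crosses the shell $|r-1/2|\le\e$ once, before time $3/4$ and with radial speed at least $1/3$, and $P_i=-1$ during the crossing. Since $\int|W''|=2$, formula \eqref{eq:Log} shows that the coordinate $s_i$ of $\Log_x(y)$ is at most $s_i-s_i'-1/6<0$. The corresponding half-space has probability at most $C/k\le C\log n/n$.\qed

\appendix
\section{Appendix}
\label{sec:appendix}

\subsection*{Proof of Lemma \ref{lem:ibp}}
For almost every $y$, let $(y_s)_{s\in[0,1]}$ be the unique geodesic from $y$ to $p$. Triangle comparison gives $d(y_s,y_s')\ge(1-s)d(y,y')$. Hence $\vol\{y:y_s\in B\}\le(1-s)^{-n}\vol(B)$ for Borel sets $B$, and
\[\int_M\varphi(y_s)\dd\vol(y)\le(1-s)^{-n}\int_M\varphi\dd\vol.\]
Equality holds at $s=0$. By the first variation formula, the derivative of $\varphi(y_s)$ at $s=0$ is $\ip{\nabla\varphi(y)}{\log_y(p)}$ for almost every $y$. Since $\varphi$ is Lipschitz, we may differentiate under the integral sign, and the lemma follows.\qed

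\subsection*{Proof of Lemma \ref{lem:real}}
\emph{The metrics.} Let $J$ be a compact interval such that $K$ lies in the interior of $J^n$. We claim that $J^j$ carries metrics, of positive sectional curvature if $j\ge2$, whose geodesic equations have coefficients uniformly as close as we wish to those of $(\Gamma_1,\dots,\Gamma_j)$, and whose normalized volume densities are as close to constant as we wish.

For $j=1$, take ${\rm d}y_1^2$. Given such a metric $g$ on $J^{j-1}$, write $s=y_j$ and consider
\[\hat g:=g+\e^2\big({\rm d}s^2+2s\,\Gamma_j-\eta s^2g\big),\qquad\eta,\e>0.\]
In the variable $t=\e s$, this is $(1-\eta t^2)g+{\rm d}t^2+2\e t\,\Gamma_j$ on $J^{j-1}\times\e J$. The first two terms form a warped product whose sectional curvatures are positive at $t=0$, and the last term tends smoothly to $0$ with $\e$. So $\hat g$ is positively curved when $\e$ is small, for fixed $g$ and $\eta$. In the variable $s$, the last geodesic equation of $\hat g$ is
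\[s''=\Gamma_j(\gamma')-\eta s\,g(\gamma',\gamma'),\]
where $\gamma$ denotes the first $j-1$ coordinates. The coefficients of the other equations differ from those of $g$ by $O(\e^2)$, and the volume density is $\e(1+O(\e^2))$ times that of $g$. Choosing first $\eta$ and then $\e$ small proves the claim.

\medskip
\noindent\emph{The bodies.} Let $Q_1=y_1^2$ and $Q_j=y_j^2+\Lambda_jQ_{j-1}$. For suitable large $\Lambda_j$, the function $Q=Q_n$ satisfies $\Hess Q>0$ on $J^n$. Mollifying the maximum function gives, for $\eta>0$, a smooth convex function $m_\eta:\R^r\to\R$ that is non-decreasing in each variable and satisfies $\max\le m_\eta\le\max+\eta$. It does not depend on $t_i$ in the region $\{t_i<\max_jt_j-2\eta\}$. Put
\[G_\eta:=m_\eta(F_1,\dots,F_r)+\eta Q,\qquad K_\eta:=\{G_\eta\le0\}\subset K.\]
For small $\eta$, the set $K_\eta$ is an ordinary convex body with smooth boundary, and $\PP(K_\eta)\to1$ as $\eta\to0$. At a point of $\partial K_\eta$, only the walls with $F_i\ge-O(\eta)$ contribute to the derivatives of $G_\eta$. By compactness these walls have non-negative Hessian at that point, so $\Hess G_\eta>0$ on $\partial K_\eta$.

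Take $M_l=K_{\eta_l}$ with $\eta_l\to0$. Choose metrics $g_l$ as above, with errors that tend to $0$ and are small enough for the $g_l$-Hessian of $G_{\eta_l}$ to be positive on $\partial M_l$. Then $M_l$ is a positively curved convex body, its shortest paths are Riemannian geodesics, and $\mu_l\to\PP$ in total variation.

\medskip
\noindent\emph{Convergence.} Let $\gamma_l:[0,1]\to M_l$ be $g_l$-geodesics whose endpoints converge to $x$ and $y$. Their initial velocities are bounded in the Euclidean norm. Otherwise, rescaling time and passing to a limit would give a non-constant geodesic $[0,\infty)\to K$ of the model, which is impossible because its first non-constant coordinate is affine. Every subsequential limit of $\gamma_l$ is thus a geodesic of the model from $x$ to $y$. By uniqueness, $\gamma_l'(0)\to\Log_x(y)$. In other words, the logarithmic maps of $M_l$ converge uniformly to $\Log$, which gives (2).

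By Lemma \ref{lem:flat}, $\int\log_{x_l^*}(y)\dd\mu_l(y)=0$. Every limit point $x$ of $(x_l^*)$ therefore solves $\E\Log_x(y)=0$, which gives (1). For (3), take $f_l=f+\e_lQ$, where $\e_l\to0$ slowly enough.\qed

\end{document}
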